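# Saddle indices and the number of alternate best responses in bilevel optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many alternate best responses a first-order necessary condition for a nonconvex bilevel program must involve. Ke and Ryan state that one is enough. We show that it is not, and that the number depends on the follower's saddle points. Consider smooth programs with $n$ leader variables, $m$ follower variables, interior best responses and a nonsingular lower-level Hessian at the solution. Suppose that, in a region around the alternate best responses and for all nearby leader decisions, every stationary point that is not best in that region has at least $j$ positive Hessian eigenvalues. Then $\lceil n/(j+1)\rceil$ alternate best responses suffice, and this cannot be improved when $m\ge 2j+1$. Two suffice when $m\le 2j-2$, however large $n$ is. One suffices for all such programs exactly when $j\ge\min\{m,n-1\}$.

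**Key Words:** Bilevel optimization, optimality conditions, Morse index, Carathéodory number

## 1 Introduction

Consider the bilevel program

$$\max_{x\in X,\,y}\ F(x,y)\quad\text{subject to}\quad G(x,y)\ge0,\quad y\in S(x):=\arg\max_{z\in Y}f(x,z), \tag{BLPP}$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact, $n,m\ge1$, the functions $F$ and $G=(G_1,\dots,G_q)$ are $C^1$, and $f$ is $C^2$. Let $(x^*,y^*)$ be a local solution with $x^*\in\operatorname{int}X$ and $S(x^*)\subset\operatorname{int}Y$. The points of $S(x^*)\setminus\{y^*\}$ are the *alternate best responses*, and we assume there is at least one.

We say that the *optimality condition with $k$ responses* holds if there are alternate best responses $z_1,\dots,z_k$ and multipliers $\mu,\lambda_l,\beta_i\ge0$, $\theta\in\mathbb R^m$, not all zero, with $\lambda_lG_l=0$ and

$$\begin{aligned}
0&=\mu\nabla_xF+\sum_l\lambda_l\nabla_xG_l+\nabla^2_{xy}f\,\theta+\sum_{i=1}^k\beta_i\big(\nabla_xf-\nabla_xf(x^*,z_i)\big),\\
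0&=\mu\nabla_yF+\sum_l\lambda_l\nabla_yG_l+\nabla^2_{yy}f\,\theta .
\end{aligned}\tag{1}$$

Functions without arguments are evaluated at $(x^*,y^*)$. Our question is how small $k$ can be.

Conditions of this shape go back to Mirrlees [14], and Ye and Zhu [16] derive them under calmness assumptions. Carathéodory's theorem, used as in John [6], limits the number of responses to about $n$. Ke and Ryan [7] propose a much sparser condition. Their Theorems 3 and 4 assert (1) with $k=1$, and they point out the importance of this sparsity for moral hazard problems. Example 1 below shows that both theorems fail already for $n=2$ and $m=1$. We look for a property of the follower under which sparsity can be recovered.

Mirrlees traced the failure of the first-order approach to the follower's nonoptimal stationary points. We grade these points by their number of ascent directions.

**Definition 1** Let $W\subset\mathbb R^m$ be nonempty and compact, and let $f$ be $C^2$ near $\{x^*\}\times W$. The pair $(f,W)$ is a *$j$-saddle landscape* at $x^*$ if

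- the maximizers of $f(x^*,\cdot)$ over $W$ lie in $\operatorname{int}W$, and
- for all $x$ near $x^*$, every stationary point $z\in\operatorname{int}W$ of $f(x,\cdot)$ either maximizes $f(x,\cdot)$ over $W$ or has at least $j$ positive eigenvalues of $\nabla^2_{yy}f(x,z)$, counted with multiplicity.

We make two assumptions.

(A1) $\nabla^2_{yy}f(x^*,y^*)$ is nonsingular.

(A2) $(f,W)$ is a $j$-saddle landscape at $x^*$ for some $W\subset Y\setminus\{y^*\}$ that contains all alternate best responses.

Assumption (A1) is (Q8) of [7]. It makes $y^*$ isolated in $S(x^*)$, so (A2) is automatic for $j=0$. For $j\ge1$, (A2) is a real restriction. The case $j=1$ is the strict saddle property [4] together with the absence of spurious local maxima in $W$.

Let $k(n,m,j)$ be the least $k$ such that (1) holds for every program and local solution satisfying (A1) and (A2). Theorems 2 and 3 show that

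$$k(n,m,j)=\begin{cases}1&\text{if } m\le j,\\ \min\{2,\lceil n/(j+1)\rceil\}&\text{if } j<m\le 2j-2,\\ \lceil n/(j+1)\rceil&\text{if } m\ge 2j+1.\end{cases}\tag{2}$$

For instance, the case $j=1$ halves the classical count, and three follower variables already prevent any further gain. The remaining cases are $m\in\{2j-1,2j\}$ with $m>j$. There we prove only that $k(n,m,j)$ lies between the last two values in (2). This still settles the single-response question: $k(n,m,j)=1$ if and only if $j\ge\min\{m,n-1\}$.

The upper bounds come from a refinement of Danskin's formula (Theorem 1), which does not need (A1). Recent bilevel work treats strict saddles algorithmically [17], or imposes a uniform error bound under which all best responses have the same partial gradient in $x$ [15]. In our setting these gradients can form a nonconvex set of full affine dimension.

The closest geometric results concern hidden convexity. Gutkin, Jonckheere and Karow [5] and Chandrasekaran, Duff, Rodriguez and Shu [2] obtain convexity from maximizers that vary continuously with a parameter, and our degree argument is of the kind used in [2]. Here no continuous selection need exist, and convexity can fail. Bárány and Karasev [1] bound Carathéodory numbers by assuming that low-dimensional projections are convex, whereas we start from a condition on Hessians.

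Three other ideas are borrowed. Lemma 1 is a parametric form of the deformations behind Morse index estimates [11]. Lemma 2 parallels the fact that a tight, $(j-1)$-connected polyhedron contains the $j$-skeleton of its convex hull [8]. The threshold near $m=2j$ was suggested by the van Kampen–Flores theorem [13].

## 2 Deriving sparse optimality conditions

Fix a $j$-saddle landscape $(f,W)$ at $x^*$ and put

$$v(x)=\max_{W}f(x,\cdot),\qquad \Gamma(x,z)=v(x)-f(x,z),\qquad Z=\{z\in W:\Gamma(x^*,z)=0\},$$

$$a(z)=\nabla_xf(x^*,z),\qquad A=a(Z),\qquad C=\operatorname{conv}A,\qquad \sigma(h)=\max_{b\in C}h\cdot b .$$

The sets $A$ and $C$ are compact. By Danskin's theorem [3], $v$ is Lipschitz near $x^*$, its directional derivative at $x^*$ is $\sigma$, and its Clarke subdifferential there is $C$. Hence, as $t\downarrow0$,

$$\Gamma(x^*+th,z)=\Gamma(x^*,z)+t\big(\sigma(h)-h\cdot a(z)\big)+o(t),\tag{3}$$

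uniformly for $z\in W$ and $h$ in bounded sets. We want to write points of $C$ using few points of $A$.

### 2.1 An ascent lemma

The first lemma lets a whole sphere of followers climb to near-optimality continuously. Let $K$ be the unit sphere of a $d$-dimensional subspace, $d\ge1$. Let $\xi\mapsto x(\xi)$ map $K$ continuously into the neighborhood of $x^*$ in Definition 1, and write $\Gamma_\xi=\Gamma(x(\xi),\cdot)$.

**Lemma 1 (Ascent Lemma)** *Let $1\le j\le m$. Suppose $z_0\in W$ and $\delta$ satisfy $\Gamma_\xi(z_0)<\delta<\min_{\partial W}\Gamma_\xi$ for all $\xi\in K$. For every $\epsilon>0$ there is a homotopy $s_\tau:K\to W$, $0\le\tau\le1$, with $s_0\equiv z_0$ and $\Gamma_\xi(s_\tau(\xi))\le\delta$, such that:*

*(a) if $d\le j$, then $\Gamma_\xi(s_1(\xi))\le\epsilon$ for all $\xi$;*

*(b) if $d\le 2j$, then $\min\{\Gamma_\xi(s_1(\xi)),\Gamma_{-\xi}(s_1(-\xi))\}\le\epsilon$ for all $\xi$.*

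*Proof* It suffices to prove the conclusions with $3\epsilon$ in place of $\epsilon$. We may assume $\max\{\Gamma_\xi(z_0),2\epsilon\}+\epsilon\le\delta$ on $K$.

The set $D=\{(\xi,z)\in K\times W:\Gamma_\xi(z)\le\delta\}$ is a compact subset of $K\times\operatorname{int}W$. On $D$, let $g$ and $H$ be the gradient and Hessian of $f(x(\xi),\cdot)$ at $z$. By Definition 1 and compactness there is $\gamma>0$ such that, wherever $\Gamma_\xi(z)\ge\epsilon$, either $\|g\|>\gamma$ or $H$ has $j$ eigenvalues larger than $\gamma$. Thus

$$P=(H-\gamma I)_++\big[(\|g\|-\gamma)_++(\epsilon-\Gamma_\xi(z))_+\big]I$$

is continuous, positive semidefinite and of rank at least $j$ on $D$. Here the positive part of a symmetric matrix is taken eigenvalue by eigenvalue. We use two claims, proved in Appendices A.1 and A.2.

**Claim 1** *There are $r,\kappa>0$ with the following property. Let $(\xi,z)\in D$, $\tau\in[0,1]$ and $\eta\ge0$. Let $u\in\operatorname{range}P$ satisfy $\|u\|\le1$ and $g\cdot u\ge-\eta$. Then $z'=z+\tau r(g+u)$ lies in $W$, and*

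$$\Gamma_\xi(z')\le\begin{cases}2\epsilon&\text{if }\Gamma_\xi(z)<\epsilon,\\ \Gamma_\xi(z)-\kappa\tau^2\|u\|^2+\eta&\text{otherwise.}\end{cases}$$

**Claim 2** *Let $P$ be a continuous field of positive semidefinite matrices of rank at least $j$ on $K$. Every continuous $g:K\to\mathbb R^m$ can be uniformly approximated by a continuous $\tilde g$ for which $\nu>0$ on $K$. Here $\nu(\xi)=\|(P\tilde g)(\xi)\|$ in case (a), and $\nu(\xi)=\max_\pm\|(P\tilde g)(\pm\xi)\|$ in case (b).*

Choose an integer $T$ with $T\kappa>2\delta+2\epsilon$, and set $\eta=\epsilon/T$. Starting from the constant map $z_0$, repeat the following step $T$ times. Evaluate $g$ and $P$ along the current map $s$. Take $\tilde g$ within $\eta$ of $g$ as in Claim 2, and put $u=P\tilde g/\nu$. Then deform $s$ linearly to $s+r(g+u)$.

Since $\tilde g\cdot u\ge0$ and $\|u\|\le1$, we have $g\cdot u\ge-\eta$, so Claim 1 applies. A step raises $\max\{\Gamma_\xi,2\epsilon\}$ by at most $\eta$. The homotopy therefore stays in $D$, and a gap that is below $\epsilon$ at the start of some step ends at most $3\epsilon$.

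In case (a), $\|u\|=1$. A gap that is at least $\epsilon$ at the start of every step would fall by at least $T\kappa-\epsilon>\delta$, which is impossible. In case (b), one of $u(\xi)$ and $u(-\xi)$ has norm one in each step. If both gaps stayed at least $\epsilon$, their sum would fall by at least $T\kappa-2\epsilon>2\delta$, which is also impossible. □

We combine the lemma with the following fact. It holds because the unit sphere $K$ of a subspace $L$ is not contractible in $L\setminus\{0\}$.

(D) If a homotopy $\phi_\tau:K\to L$ starts at a constant map and satisfies $\xi\cdot\phi_1(\xi)>0$ for all $\xi$, then $\phi_\tau(\xi)=0$ for some $\tau$ and $\xi$.

### 2.2 Faces

Faces of convex sets below need not be exposed, and a convex set is a face of itself.

**Lemma 2** *If $j\le m$, every face of $C$ of dimension at most $j$ is contained in $A$.*

*Proof* Extreme points of $C$ lie in $A$, so let $\Phi$ be a face with $1\le\dim\Phi\le j$. As $A$ is closed, it suffices to treat a point $p$ in the relative interior of $\Phi$. Subtracting $p\cdot x$ from $f$, we assume $p=0$. Let $L=\operatorname{span}\Phi$, with unit sphere $K$ and orthogonal projection $\pi$. Choose $\rho>0$ with $3\rho K\subset\Phi$, and let $\Delta=\max_{b\in C}\|b\|\ge3\rho$.

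Fix $R>0$. We first find a vector $\omega$ that nearly exposes $\Phi$:

$$\omega\cdot b\le\rho-R\operatorname{dist}(b,L)\qquad\text{for all }b\in C.\tag{4}$$

Consider the closed convex set

$$\operatorname{conv}\{(b,-R\operatorname{dist}(b,L)):b\in C\}+(\{0\}\times\mathbb R_+).$$

It omits $(0,-\rho)$, because a convex combination equal to $0$ uses only points of $\Phi$. It contains $(0,0)$, so a hyperplane strictly separating it from $(0,-\rho)$ is not vertical. This gives (4).

Applying (4) at $-3\rho\xi$ and testing $\sigma$ at $3\rho\xi$ gives the first inequality in

$$2\rho\le\sigma(\omega+\xi)\le\rho+\Delta\qquad(\xi\in K).$$

The second follows directly from (4). Since $0\in C$, some $z_0\in Z$ has $\omega\cdot a(z_0)\ge0$. Put $x(\xi)=x^*+t(\omega+\xi)$. By (3), $\Gamma_\xi(z_0)\le t(\rho+2\Delta)+o(t)$, while $\Gamma_\xi$ stays bounded away from zero on $\partial W$. For small $t$ we can thus apply Lemma 1(a) with $\delta=3\Delta t$ and $\epsilon=\rho t/2$.

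Every point $z=s_\tau(\xi)$ has $\Gamma(x^*,z)=O(t)$ by (3). So $\operatorname{dist}(z,Z)=o(1)$ uniformly, and (4) holds at $b=a(z)$ up to $o(1)$. Now (3) yields

$$\Gamma_\xi(z)/t\ \ge\ \rho+R\operatorname{dist}(a(z),L)-\xi\cdot a(z)-o(1).$$

For small $t$ this has two consequences. First, $\operatorname{dist}(a(z),L)\le4\Delta/R$ throughout the homotopy. Second, $\xi\cdot a(s_1(\xi))>0$ for all $\xi$.

By (D), some point $z$ of the homotopy has $\pi a(z)=0$, and so $\|a(z)\|\le4\Delta/R$. Letting $t\to0$ gives $\operatorname{dist}(0,A)\le4\Delta/R$. Since $R$ is arbitrary, $0\in A$. □

The next step is pure convexity. Representations by points of low-dimensional faces are known (see Lawrence and Soltan [10]), and we include a short proof of the version we need. It uses a theorem of Larman and Rogers [9]: any two exposed points of a convex body are joined by a path in its one-skeleton. The one-skeleton is the set of points that are not the center of a two-dimensional disc in the body.

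**Lemma 3** *Suppose $A$ contains all faces of $C$ of dimension at most $j$. Then every point of a face of dimension less than $k(j+1)$ is a convex combination of $k$ points of $A$.*

*Proof* Let $\hat C$ be the cone generated by $C\times\{1\}$. Let $E_k$ be the closed set of nonnegative combinations of $k$ points of $A\times\{1\}$. We show by induction that $E_k$ contains each face $\Phi$ of $\hat C$ with $\dim\Phi\le k(j+1)$. The case $k=1$ is the hypothesis, so let $k\ge2$ and $\dim\Phi>j+1$.

Take $p$ in the relative interior of $\Phi$. Then $Q=\Phi\cap(p-\Phi)$ is a convex body in $\operatorname{span}\Phi$, and the last coordinate exposes its points $0$ and $p$. Join them by a path in the one-skeleton of $Q$.

For $c$ on this path, consider the smallest faces of $\Phi$ containing $c$ and $p-c$. Their spans meet in dimension at most one, since otherwise $Q$ contains a disc centered at $c$. Their dimensions therefore sum to at most $k(j+1)+1$. Either the first is at most $j+1$, or the second is at most $(k-1)(j+1)$.

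The path is thus covered by the closed sets $E_1$ and $p-E_{k-1}$, which contain $0$ and $p$ respectively. By connectedness they meet, so $p\in E_1+E_{k-1}=E_k$. □

### 2.3 Followers of low dimension

**Lemma 4** *If $m\le j$, then $A=C$.*

*Proof* We may assume that $C$ is not a point. As before, it suffices to show $0\in A$ when $0$ is in the relative interior of $C$. Let $L=\operatorname{span}C$, with unit sphere $K$ and orthogonal projection $\pi$. Then $\min_K\sigma>0$.

Fix $\delta$ with $0<\delta<\min_{\partial W}\Gamma(x^*,\cdot)$. The function $f(x^*,\cdot)$ is not constant near a boundary point of $Z$. Hence some $z_0\in\operatorname{int}W$ has $\Gamma(x^*,z_0)<\delta$ and $\nabla_yf(x^*,z_0)\ne0$. Put $x(\xi)=x^*+t\xi$, with $t$ so small that these strict conditions persist.

Run the gradient ascent flow of $f(x(\xi),\cdot)$ from $z_0$. It stays in the compact set $\{\Gamma_\xi\le\delta\}\subset\operatorname{int}W$, and its limit points are stationary. None is a local minimum, because the objective increases strictly along the flow. Since $j\ge m$, every nonoptimal stationary point is a local minimum. So $\Gamma_\xi$ decreases to zero along the flow, uniformly in $\xi$ by Dini's theorem.

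At a large common time, (3) shows that the endpoint $z$ satisfies $\xi\cdot a(z)>0$ for every $\xi$. By (D), some point $z$ of some trajectory has $\pi a(z)=0$. Let $t\to0$ and then $\delta\to0$. We obtain $z\in Z$ with $\pi a(z)=0$. As $a(z)\in L$, we have $a(z)=0$. □

**Lemma 5** *If $j<m\le2j-2$, then $\dim C\le m+1$.*

*Proof* Otherwise let $K$ be the unit sphere of an $(m+2)$-dimensional subspace of $\operatorname{span}(C-C)$. The width $\sigma(\xi)+\sigma(-\xi)$ is positive on $K$. Put $x(\xi)=x^*+t\xi$ with $t$ small. By (3), there is $\epsilon>0$ with

$$\Gamma_\xi(z)+\Gamma_{-\xi}(z)>2\epsilon\qquad\text{for all }\xi\in K,\ z\in W.\tag{5}$$

Since $m+2\le2j$, Lemma 1(b) applies with $z_0\in Z$ and $\delta=\frac12\min_{\partial W}\Gamma(x^*,\cdot)$. By the Borsuk–Ulam theorem, the map

$$\xi\mapsto\big(s_1(\xi),\Gamma_\xi(s_1(\xi))\big)\in\mathbb R^{m+1}$$

takes the same value at some pair $\pm\xi$. At that pair the two points coincide and the two gaps are equal. Both gaps are then at most $\epsilon$, contradicting (5). □

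### 2.4 Optimality conditions

**Theorem 1 (Sparse Danskin formula)** *Let $(f,W)$ be a $j$-saddle landscape at $x^*$. Every point of a $d$-dimensional face of $C=\partial v(x^*)$ is a convex combination of $\lceil(d+1)/(j+1)\rceil$ gradients $\nabla_xf(x^*,z)$ with $z\in Z$. In particular, $\lceil(n+1)/(j+1)\rceil$ gradients suffice for every point of $C$. Two suffice if $m\le2j-2$, and one suffices if $m\le j$.*

*Proof* For $m\le j$ use Lemma 4. For $m>j$ combine Lemmas 2 and 3. If also $m\le 2j-2$, Lemma 5 gives $\dim C<2(j+1)$. □

*Remark 1* Let $M_1,M_2$ be Hermitian matrices, and take $f(x,w)=w^*(I+x_1M_1+x_2M_2)w-\frac12\|w\|^4$ on the complex ball of radius $2$. This is a $2$-saddle landscape at $0$: at a nonoptimal stationary point, the Hessian is positive definite on the complex line of a top eigenvector. With $n=j=2$, Theorem 1 gives the Toeplitz–Hausdorff theorem that the numerical range is convex.

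To obtain $\mu=1$ in (1) we use a Mangasarian–Fromovitz condition, which does not involve $F$.

(Q) There is $d=(d_x,d_y)$ with $\nabla^2_{yx}f\,d_x+\nabla^2_{yy}f\,d_y=0$, with $\nabla G_l\cdot d>0$ for all active $l$, and with $(\nabla_xf-\nabla_xf(x^*,z))\cdot d_x>0$ for all alternate best responses $z$.

**Theorem 2** *Let $(x^*,y^*)$ be a local solution of (BLPP) as in Section 1, satisfying (A1) and (A2). Then (1) holds with $k=\lceil n/(j+1)\rceil$. It holds with $k=2$ if $m\le2j-2$, and with $k=1$ if $m\le j$. Under (Q), one can take $\mu=1$.*

*Proof* With $W$ from (A2), $Z$ is the set of alternate best responses. By (A1), for $x$ near $x^*$ the function $f(x,\cdot)$ has a unique maximizer $y(x)$ in a small ball $B$ about $y^*$. This map is $C^1$, with derivative $-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$ at $x^*$.

Near $x^*$ we have $S(x)\subset B\cup W$. Hence $y(x)\in S(x)$ whenever $f(x,y(x))-v(x)\ge0$. This difference vanishes at $x^*$. Its derivative there in direction $h$ is $\min_{p\in C}h\cdot(a^*-p)$, where $a^*=\nabla_xf(x^*,y^*)$.

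Put $\hat F(x)=F(x,y(x))$ and $\hat G(x)=G(x,y(x))$. By local optimality, no direction has positive inner product with $\nabla\hat F(x^*)$, with every active $\nabla\hat G_l(x^*)$, and with all of $a^*-C$. Separation gives $p\in C$ and $\mu,\lambda_l,\beta\ge0$, not all zero and with $\lambda_lG_l=0$, such that

$$\mu\nabla\hat F(x^*)+\sum_l\lambda_l\nabla\hat G_l(x^*)+\beta(a^*-p)=0.\tag{6}$$

We can arrange that $p$ lies on the boundary of $C$ in $\mathbb R^n$. If $p\ne a^*$, move $p$ away from $a^*$ along their common ray until it reaches the boundary, and rescale $\beta$. If $p=a^*\in\operatorname{int}C$, take instead $\mu=1$ and $\lambda=0$, and choose a boundary point $p$ and $\beta\ge0$ with $\nabla\hat F(x^*)=\beta(p-a^*)$.

Now $p$ lies in a face of dimension at most $n-1$. Theorem 1 writes $p$ as a convex combination of $k$ points $a(z_i)$, for each stated value of $k$. Substitute this into (6) and set

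$$\theta=-(\nabla^2_{yy}f)^{-1}\Big(\mu\nabla_yF+\sum_l\lambda_l\nabla_yG_l\Big).$$

This gives (1). If (Q) holds and $\mu=0$, multiplying (1) by $d$ forces all $\lambda_l$ and $\beta_i$ to vanish. Then $\theta=0$ by (A1), a contradiction. □

## 3 Examples

We give four examples. The first is a direct counterexample to the single-response condition. The second and third prove the following theorem, which together with Theorem 2 gives (2). The fourth attains the main lower bound with polynomial data, using more follower variables.

**Theorem 3** *For all $n,m\ge1$ and $j\ge0$ there is a $C^\infty$ program, with $X$ and $Y$ balls and no constraint $G$, that has a global solution satisfying the assumptions of Section 1, (A1), (A2) and (Q), at which (1) requires*

*(a) $k\ge1$;*

*(b) $k\ge2$, if $m>j$ and $n\ge j+2$;*

*(c) $k\ge\lceil n/(j+1)\rceil$, if $m\ge2j+1$.*

### 3.1 Comparison with Theorems 3 and 4 of Ke and Ryan [7]

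*Example 1* Let $X=[-\frac1{10},\frac1{10}]^2$, $Y=[-2,2]$, $F(x,y)=x_1+x_2-y^2$ and

$$f(x,y)=-y^2(y^2-1)^2+\tfrac12y^2\big[(1+y)x_1+(1-y)x_2\big].$$

For $0<|y|\le\frac12$ we have $f(x,y)\le(-\frac9{16}+\frac1{10})y^2<0=f(x,0)$. So a best response is either $0$ or has $|y|>\frac12$, and in the latter case $F<0$. If $0\in S(x)$, then $x_1=f(x,1)\le0$ and $x_2=f(x,-1)\le0$. Thus $(0,0)$ is the unique global solution, and its alternate best responses are $\pm1$.

At the solution, $\nabla f=0$, $\nabla^2_{xy}f=0$ and $\nabla^2_{yy}f=-2$. The gradients $\nabla_xf(0,\pm1)$ are the two coordinate vectors $e_1,e_2$. Conditions (Q1)–(Q4) of [7] are vacuous, and (Q5)–(Q9) hold for either alternate with $d=(-1,-1,0)$.

With one response, (1) reads $\theta=0$ and $\mu(1,1)=\beta e_i$. All multipliers must vanish. So neither the Fritz John condition nor the normal condition of [7] holds for any alternate best response.

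### 3.2 When two responses are needed

The next lemma turns a landscape into a bilevel program.

**Lemma 6** *Let $(\Psi,W)$ be a $C^\infty$ $j$-saddle landscape at $0$, with $v(0)=0$ and $0\notin C$. Let $c\in\mathbb R^n$ satisfy $c\cdot x\le0$ for all small $x$ with $v(x)\le0$. Then there is a program as in Theorem 3, with the same $n$ and $m$, for which (1) holds only if $c$ is a nonnegative combination of $k$ points of $A$.*

*Proof* Take $y^*$ at distance more than one from $W$, and let $B$ be the closed unit ball about $y^*$. Set $f=\Psi$ near $W$ and $f=-\|y-y^*\|^2$ near $B$. Then $f(0,\cdot)<0$ on the boundary of $W\cup B$. Using a cutoff, interpolate to the constant $-1$ in a thin neighborhood outside $W\cup B$.

Let $Y$ be a large ball. Let $X$ be a ball about $0$, so small that the hypothesis on $c$ holds on $X$, that $c\cdot x<1$ on $X$, and that $f(x,\cdot)<0$ outside $W\cup B$. Put $F=c\cdot x-\|y-y^*\|^2$.

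A best response either lies in $W$, where $F<0$, or equals $y^*$, which forces $v(x)\le0$ and $F\le0$. So $(0,y^*)$ is a global solution, its alternate best responses form $Z$, and (A1) and (A2) hold. Separating $0$ from $C$ gives (Q) with $d_y=0$.

Condition (1) becomes $\theta=0$ and $\mu c=\sum_i\beta_ia(z_i)$. Since $0\notin C$, we must have $\mu>0$. □

We can add leader variables by ignoring them. We can add follower variables $w'$, ranging over a unit ball, by subtracting $\|w'\|^2$. So it suffices to treat the smallest dimensions. Theorem 3(a) follows from $\Psi=x_1-w^2$ on $[-1,1]$ with $c=e_1$.

*Example 2* Let $x=(x_0,x')\in\mathbb R\times\mathbb R^{j+1}$, let $W$ be the ball of radius $2$ in $\mathbb R^{j+1}$, and set

$$\Psi(x,w)=x_0+x'\cdot w-\tfrac14(\|w\|^2-1)^2 .$$

At a stationary point, $x'=\lambda w$ with $\lambda=\|w\|^2-1$, and the Hessian is $-\lambda I-2ww^\top$. If $\lambda<0$, it has at least $j$ positive eigenvalues. If $\lambda\ge0$, then

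$$\Psi(x,u)\le x_0+x'\cdot u-\tfrac\lambda2(\|u\|^2-1)+\tfrac14\lambda^2 .$$

The right side is concave in $u$, is stationary at $w$, and equals $\Psi$ there. So $w$ is optimal, and we have a $j$-saddle landscape.

Here $A=\{1\}\times\{w:\|w\|=1\}$ and $v(x)\ge x_0$. Lemma 6 applies with $c=(1,0)$, which is not a multiple of a point of $A$. This proves Theorem 3(b).

### 3.3 Sharpness with $2j+1$ follower variables

By Lemma 2, if $C$ is a simplex then $A$ contains its $j$-skeleton. We construct a landscape in which $A$ contains nothing more. The follower places $j+1$ points in a planar region with $n$ disjoint caps, and $x_l$ rewards entering cap $l$. A correction term gives each of these points an ascent direction whenever the configuration is not optimal.

*Example 3* **The planar region.** Let $\varphi$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and equals $e^{-1/t}$ for small $t>0$. Fix distinct unit vectors $p_1,\dots,p_n\in\mathbb R^2$. For $0<\tau<\rho<1$ define

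$$\Omega=\{u:\|u\|\le1+\tau,\ \ p_l\cdot u\le1-\rho+\tau\text{ for all }l\},$$

$$b_l(u)=\frac{2\varphi(p_l\cdot u-1+\rho)}{\varphi(\tau)},\qquad h_l(u)=\frac1{\|u-p_l\|^{2}},\qquad \psi(u)=\varphi(\|u\|^2-1).$$

The compact convex set $\Omega$ contains no $p_l$, so all $h_l$ are bounded on it by some constant $\bar h$. Cap $l$ is the set $\{u\in\Omega:b_l(u)>0\}$. The following claim is proved in Appendix A.3.

**Claim 3** *One can choose $\rho$ and $\tau$ so that the caps are disjoint, $(1-\rho+\tau)p_l\in\Omega$ for all $l$, some ray from the origin misses every cap, and the following holds. Let*

$$\Lambda=\sum_lr_lb_l+\sum_l\gamma_lh_l-\psi,$$

*where $\gamma\ge0$ and $\gamma_l=0$ whenever $r_l<0$. Then no stationary point of $\Lambda$ in $\operatorname{int}\Omega$ lies in a cap with $r_l<0$. If $\gamma\ne0$, then $\nabla^2\Lambda$ has a positive eigenvalue at every such stationary point.*

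**The landscape.** For $w=(w_0,\dots,w_j)\in\Omega^{j+1}$ put $\alpha_l(w)=\sum_ib_l(w_i)$ and $\lambda(w)=\sum_l\alpha_l(w)-1$. For $\|x\|_\infty<1$ define

$$\Psi(x,w)=x\cdot\alpha-\tfrac12\lambda^2-\sum_i\psi(w_i)-\sum_{i,l}\varphi(x_l-\lambda)\big(\bar h-h_l(w_i)\big).\tag{7}$$

With $\bar x=\max_lx_l$ we have

$$\Psi\le\bar x(1+\lambda)-\tfrac12\lambda^2\le\bar x+\tfrac12\bar x^2 .$$

Equality holds throughout exactly when

$$\lambda=\bar x,\qquad \alpha_l=0\ \text{ whenever }x_l<\bar x,\qquad \|w_i\|\le1\ \text{ for all }i.\tag{8}$$

These conditions can be met by placing $w_0$ on the ray through a best $p_l$ and the other points at the origin. Hence $v(x)=\bar x+\frac12\bar x^2$.

At $x=0$ the maximizers form $Z=\{w:\lambda=0,\ \|w_i\|\le1\text{ for all }i\}$. This set is interior to $\Omega^{j+1}$, because $b_l(w_i)\le1<2$ on it. On $Z$ we have $\nabla_x\Psi=\alpha$. Since the caps are disjoint,

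$$A=\{\text{probability vectors in }\mathbb R^n\text{ with at most }j+1\text{ nonzero entries}\}.\tag{9}$$

**Stationary points.** Let $w$ be an interior stationary point of $\Psi(x,\cdot)$. If $\lambda$ is treated as an independent variable, (7) is separable in the $w_i$, and its partial derivative in $\lambda$ is

$$\nu=-\lambda+\sum_{i,l}\varphi'(x_l-\lambda)\big(\bar h-h_l(w_i)\big)\ \ge\ -\lambda .$$

Form $\Lambda$ with the constants $r_l=x_l+\nu$ and $\gamma_l=\varphi(x_l-\lambda)$. If $r_l<0$, then $x_l<\lambda$ and $\gamma_l=0$, so Claim 3 applies. By the chain rule, $\nabla\Lambda(w_i)=0$ for every $i$, and

$$u^\top\nabla^2_{ww}\Psi\,u=\sum_{i=0}^ju_i^\top\nabla^2\Lambda(w_i)\,u_i\qquad\text{whenever }\nabla\lambda(w)\cdot u=0.\tag{10}$$

*Case 1: $\gamma\ne0$.* Each of the $j+1$ blocks in (10) has a positive direction. The span of these directions meets $\nabla\lambda(w)^\perp$ in dimension at least $j$. So $\nabla^2_{ww}\Psi$ has at least $j$ positive eigenvalues.

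*Case 2: $\gamma=0$.* Then $x_l\le\lambda$ for all $l$, so $\nu=-\lambda$ and $r_l=x_l-\lambda\le0$. By Claim 3, $\alpha_l=0$ whenever $x_l<\lambda$. Stationarity then gives $\nabla\psi(w_i)=0$, so $\|w_i\|\le1$. Also $\alpha\ne0$ because $\lambda\ge\bar x>-1$, and therefore $\lambda=\bar x$. By (8), $w$ is optimal.

Thus $(\Psi,\Omega^{j+1})$ is a $j$-saddle landscape in $\mathbb R^{2j+2}$.

**Removing one variable.** Along each ray from the origin, $\lambda$ is nondecreasing, with positive derivative wherever $\lambda>-1$. Radial projection therefore maps the hypersurface $\Sigma=\{w\in\operatorname{int}\Omega^{j+1}:\lambda=0\}$ diffeomorphically onto an open subset of the $(2j+1)$-sphere. This subset is proper, since some planar ray misses all caps. Stereographic projection identifies $\Sigma$ with an open subset of $\mathbb R^{2j+1}$.

For $x=0$, the last two terms of (7) vanish to infinite order on $Z$. So for $w\in Z$, the function $t\mapsto\Psi(0,(1+t)w)$ has a maximum at $0$ with second derivative $-(w\cdot\nabla\lambda)^2<0$. By compactness there are $t_0>0$ and a compact neighborhood $W$ of $Z$ in $\Sigma$ with the following property. For small $x$ and $w$ near $W$, the problem

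$$\tilde\Psi(x,w)=\max_{|t|\le t_0}\Psi(x,(1+t)w)$$

stays in $\operatorname{int}\Omega^{j+1}$, has negative second derivative in $t$, and has an interior maximizer. The implicit function theorem makes $\tilde\Psi$ smooth.

A stationary point of $\tilde\Psi(x,\cdot)$ lifts to a stationary point of $\Psi(x,\cdot)$ with the same value. In the coordinates $(w,t)$, the Hessian of $\tilde\Psi$ is the Schur complement of a negative diagonal entry of the Hessian of $\Psi$. The two Hessians therefore have the same number of positive eigenvalues.

The segments over $W$ fill a neighborhood of $Z$, so $v$ is unchanged for small $x$. The set $Z$ is unchanged, and so is $A$ by the envelope theorem. Hence $(\tilde\Psi,W)$ is a $j$-saddle landscape in $\mathbb R^{2j+1}$ that satisfies (9).

**The lower bound.** Since $v(x)\le0$ implies $x\le0$, Lemma 6 applies with $c=(1,\dots,1)$. By (9), a combination of $k$ points of $A$ has at most $k(j+1)$ nonzero entries. So (1) requires $k(j+1)\ge n$. This completes the proof of Theorem 3. □

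*Remark 2* With too few responses, the condition fails by a definite amount. If $\mu=1$ and $k(j+1)<n$, the first line of (1) has residual at least $\sqrt{n-k(j+1)}$, while $\|\nabla F\|=\sqrt n$.

*Remark 3* Use $n+1$ caps and fix $x_{n+1}=0$. Then $C$ is an $n$-simplex and $A$ is its $j$-skeleton. The barycenter shows that the bound $\lceil(n+1)/(j+1)\rceil$ in Theorem 1 is also sharp for $m\ge2j+1$.

### 3.4 A polynomial follower

Example 3 uses flat functions. With more follower variables, the same lower bound holds for an objective that is affine in $x$ and polynomial in $y$, of degree bounded independently of $n$.

*Example 4* Let $j\ge1$. Let $w$ consist of $2n$ blocks $u_l,u'_l\in\mathbb R^j$, and let $W=\{\|w\|^2\le2\}$. Put

$$\alpha_l=\|u_l\|^2,\qquad\gamma_l=\|u'_l\|^2,\qquad\lambda=\sum_l\alpha_l-1,\qquad\varrho(\alpha)=\frac{1+\|\alpha\|^2}{10n}.$$

Let $e(\alpha)$ be the elementary symmetric polynomial of degree $j+2$, which is zero if $n<j+2$. For $x\in X=[-\frac12,\frac12]^n$ define

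$$\Psi(x,w)=x\cdot\alpha-\tfrac12\lambda^2-e(\alpha)+\varrho(\alpha)\sum_l\Big(\gamma_l(x_l-\lambda)-\tfrac12\gamma_l^2\Big).$$

The following claim is proved in Appendix A.4.

**Claim 4** *$(\Psi,W)$ is a $j$-saddle landscape at $0$. Moreover $v(x)=\bar x+\frac12\bar x^2$ on $X$, $\|w\|=1$ on $Z$, and (9) holds.*

Let $y=(t,w)\in Y=[-\frac14,\frac54]\times W$ and $\chi(t)=3t^2-2t^3$. On this interval $0\le\chi\le1$, with $\chi=0$ only at $t=0$ and $\chi=1$ only at $t=1$. Set

$$f=\chi(t)\Psi(x,w)-(1-\chi(t))\|w\|^2,\qquad F=\sum_lx_l-nt^2 .$$

If $v(x)>0$, every best response has $t=1$, and so $F<0$. Otherwise $x\le0$ and $F\le0$. Since $\Psi(x,0)=-\frac12$, we have $S(0)=\{0\}\cup(\{1\}\times Z)$. Thus $(0,0)$ is a global solution. At it, $\nabla_xf=0$, $\nabla^2_{xy}f=0$ and $\nabla^2_{yy}f=\operatorname{diag}(-3,-2I)$.

Near $\{1\}\times Z$ and for small $x$ we have $\Psi+\|w\|^2>0$. There $f\le\Psi$, and $\partial_tf=\chi'(t)(\Psi+\|w\|^2)$ vanishes only at $t=1$, where $f=\Psi$. So Claim 4 gives (A2). As in Lemma 6 and Example 3, (Q) holds and (1) requires $k\ge\lceil n/(j+1)\rceil$. The degree of $f$ in $y$ is at most $\max\{11,2j+7\}$.

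## References

1. I. Bárány and R. Karasev, *Notes about the Carathéodory number*, Discrete & Computational Geometry **48** (2012), 783–792.
2. V. Chandrasekaran, T. Duff, J.I. Rodriguez, and K. Shu, *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112 (2025).
3. F.H. Clarke, *Generalized gradients and applications*, Transactions of the American Mathematical Society **205** (1975), 247–262.
4. R. Ge, F. Huang, C. Jin, and Y. Yuan, *Escaping from saddle points: online stochastic gradient for tensor decomposition*, Conference on Learning Theory, 2015.
5. E. Gutkin, E.A. Jonckheere, and M. Karow, *Convexity of the joint numerical range: topological and differential geometric viewpoints*, Linear Algebra and its Applications **376** (2004), 143–171.
6. F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, 1948, 187–204.
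7. R. Ke and C.T. Ryan, *A penalty function approach for deriving optimality conditions in bilevel optimization*, manuscript.
8. W. Kühnel, *Tight polyhedral submanifolds and tight triangulations*, Lecture Notes in Mathematics 1612, Springer, 1995.
9. D.G. Larman and C.A. Rogers, *Paths in the one-skeleton of a convex body*, Mathematika **17** (1970), 293–314.
10. J. Lawrence and V. Soltan, *Carathéodory-type results for the sums and unions of convex sets*, Rocky Mountain Journal of Mathematics **43** (2013).
11. A.C. Lazer and S. Solimini, *Nontrivial solutions of operator equations and Morse indices of critical points of min-max type*, Nonlinear Analysis **12** (1988), 761–775.
12. M. Marcus and L. Lopes, *Inequalities for symmetric functions and Hermitian matrices*, Canadian Journal of Mathematics **9** (1957), 305–312.
13. J. Matoušek, *Using the Borsuk–Ulam theorem*, Springer, 2003.
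14. J.A. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, The Review of Economic Studies **66** (1999), 3–21.
15. Z. Yang, R. Jiang, and M.-C. Yue, *Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions*, arXiv:2612.13051 (2026).
16. J.J. Ye and D.L. Zhu, *New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches*, SIAM Journal on Optimization **20** (2010), 1885–1905.
17. Z. Zhang, M. Yu, A. Velasquez, N.D. Bastian, and J. Liu, *To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity*, arXiv:2609.30501 (2026).

## A Appendix: Proofs of the claims

### A.1 Proof of Claim 1

Let $M$ bound the norms of the gradient and Hessian on $K\times W$. The step has length at most $r(M+1)$. For small $r\le1$, compactness ensures that the segment from $z$ to $z'$ lies in $W$, and that along it the gap changes by at most $\epsilon$ and the Hessian by at most $\gamma/2$. This settles the case $\Gamma_\xi(z)<\epsilon$.

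Otherwise, Taylor's theorem gives

$$\Gamma_\xi(z)-\Gamma_\xi(z')\ge\tau r\|g\|^2-\eta+\tfrac12\tau^2r^2(g+u)^\top\bar H(g+u),$$

where $\bar H$ is the Hessian at an intermediate point.

If $\|g\|>\gamma$, the right side is at least $\tau r\gamma^2/2-\eta$, provided $rM(M+1)^2\le\gamma^2$.

If $\|g\|\le\gamma$, then $P=(H-\gamma I)_+$, so $u^\top\bar Hu\ge\frac\gamma2\|u\|^2$. Using $2M\|g\|\|u\|\le\frac\gamma4\|u\|^2+\frac{4M^2}\gamma\|g\|^2$, we get

$$(g+u)^\top\bar H(g+u)\ge\tfrac\gamma4\|u\|^2-(M+4M^2/\gamma)\|g\|^2 .$$

The gain is then at least $\gamma\tau^2r^2\|u\|^2/8-\eta$, provided $r(M+4M^2/\gamma)\le2$. Take $\kappa=\min\{r\gamma^2/2,\gamma r^2/8\}$. □

### A.2 Proof of Claim 2

Cover $K$ by finitely many small closed caps $K_i$ with $K_i\cap(-K_i)=\emptyset$. Choose them so that on each of $K_i$ and $-K_i$ there is a constant $m\times j$ matrix $E$ with $E^\top PE$ invertible. The maps $\tilde g$ with $\nu>0$ on $K_i$ form an open set in the uniform norm. A finite intersection of dense open sets is dense, so it suffices to prove density for one $i$.

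On $K_i\cup(-K_i)$ define $c=(E^\top PE)^{-1}E^\top Pg$, with values in $\mathbb R^j$. Wherever $c\neq0$ we have $Pg\ne0$. Adding $Ec'$ to $g$ adds $c'$ to $c$, and a small continuous change of this form extends to a small change on $K$ by Tietze's theorem.

It remains to make $c|_{K_i}$ nowhere zero in case (a), and $\xi\mapsto(c(\xi),c(-\xi))$ nowhere zero on $K_i$ in case (b), by a small perturbation. The target has dimension $j$ or $2j$ respectively, which exceeds $\dim K=d-1$. Approximate the map by a smooth one. Its image has measure zero, so we can subtract an arbitrarily small vector outside that image. □

### A.3 Proof of Claim 3

Let $\partial_\vartheta$ denote the angular derivative about the origin. Direct computation gives three facts:

- the Laplacian of $h_l$ is $4\|u-p_l\|^{-4}>0$;
- on the unit circle $h_l=1/(4\sin^2(\vartheta/2))$, with $\vartheta$ measured from $p_l$, so $\partial^2_\vartheta h_l>0$ there away from $p_l$;
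- for $i\ne l$, $\ p_i\cdot\nabla h_l(p_i)=-2(1-p_i\cdot p_l)\|p_i-p_l\|^{-4}<0$.

Choose $\rho$ small, and then $\tau$ small. Each set $\{\|u\|\le1+\tau,\ p_i\cdot u\ge1-\rho\}$ is then close to $p_i$. This gives the three geometric assertions of the claim, and also $p_i\cdot\nabla h_l<0$ on cap $i$ for $l\ne i$.

As $\tau\to0$, the set $\Omega'=\Omega\cap\{\|u\|\ge1\}$ shrinks to a compact part of the circle containing no $p_l$. So $\partial^2_\vartheta h_l>0$ on $\Omega'$ for small $\tau$.

Next, $\partial^2_\vartheta b_l$ is a positive multiple of

$$\varphi''(t)\big(\|u\|^2-(p_l\cdot u)^2\big)-\varphi'(t)\,p_l\cdot u,\qquad t=p_l\cdot u-1+\rho\le\tau .$$

On $\Omega'$ the coefficient of $\varphi''$ is at least $1-(1-\rho+\tau)^2$. Since $\varphi'(t)/\varphi''(t)\to0$ as $t\downarrow0$, we get $\partial^2_\vartheta b_l\ge0$ on $\Omega'$ for small $\tau$.

Suppose $u$ lies in cap $i$ and $r_i<0$. Then $\gamma_i=0$. In direction $p_i$, the term $r_ib_i$ has negative derivative, and all other terms of $\Lambda$ have nonpositive derivative. So $u$ is not stationary.

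At a stationary point $u$, therefore, every term $r_lb_l$ either has $r_l\ge0$ or vanishes to infinite order. Assume $\gamma\ne0$. If $\|u\|\le1$, then $\psi$ vanishes to infinite order and each $b_l$ is convex, so the Laplacian of $\Lambda$ is positive at $u$. If $\|u\|>1$, then $\partial^2_\vartheta\Lambda(u)>0$ because $\psi$ is radial. At a stationary point this derivative equals the Hessian form on the angular tangent vector. In both cases $\nabla^2\Lambda(u)$ has a positive eigenvalue. □

### A.4 Proof of Claim 4

On $W$ we have $0<\varrho\le1/(2n)$. Each summand multiplying $\varrho$ is at most $\frac12(\bar x-\lambda)^2$. Hence

$$\Psi\le\bar x+\tfrac12\bar x^2-\tfrac14(\bar x-\lambda)^2 .$$

The value $\bar x+\frac12\bar x^2$ is attained exactly when $\lambda=\bar x$, $\gamma=0$, $e(\alpha)=0$, and $\alpha_l=0$ whenever $x_l<\bar x$. Note that $e(\alpha)=0$ means that $\alpha$ has at most $j+1$ nonzero entries. As $\nabla_x\Psi=\alpha+\varrho\gamma$, this gives the statements about $v$, $Z$ and $A$.

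Let $w$ be an interior stationary point, and view $\Psi$ as a function of $(\alpha,\gamma)$. Its partial derivative in each positive coordinate vanishes. If some partial derivative is positive, the corresponding block of $w$ is zero and supplies $j$ positive directions. So assume all partial derivatives are nonpositive. Then $\gamma_l=(x_l-\lambda)_+$ and

$$\partial_{\alpha_l}\Psi=x_l-\lambda-\partial_le+\tfrac12\|\gamma\|^2\partial_l\varrho-\varrho\sum_i\gamma_i.\tag{11}$$

*Case 1: $\gamma=0$.* Then $\lambda\ge\bar x>-1$, so $\alpha\ne0$. On the support of $\alpha$, (11) forces $x_l=\lambda$ and $\partial_le=0$. Euler's identity gives $e(\alpha)=0$, so $w$ is optimal.

*Case 2: $\gamma\ne0$.* Let $s$ be the size of the support of $\alpha$. If $s\le j$, then $\nabla e=0$, and (11) is at least $\gamma_l/2>0$ for an index with $x_l=\bar x$. This was excluded, so $s\ge j+1$.

Consider directions $h$ on the support of $\alpha$ with $\sum_lh_l=0$ and $\nabla e\cdot h=0$. They form a space of dimension at least $j$, because the second equation is automatic when $s=j+1$.

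On this space $h^\top\nabla^2e\,h\le0$. For $s=j+1$ this holds because $e$ vanishes on the coordinate subspace. For $s\ge j+2$ it follows from the concavity of $e^{1/(j+2)}$ on the nonnegative orthant [12]. Since $\lambda$ is constant along $h$, for $h\ne0$ we obtain

$$h^\top\nabla^2_{\alpha\alpha}\Psi\,h=-h^\top\nabla^2e\,h+\tfrac12\|\gamma\|^2\,h^\top\nabla^2\varrho\,h>0 .$$

These directions are realized by rescaling the nonzero blocks $u_l$. At a stationary point, this change of coordinates preserves the signs of the Hessian form. So $\nabla^2_{ww}\Psi$ has at least $j$ positive eigenvalues. □
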